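# Class bias can trap LVQ1 or make it chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LVQ1 with one prototype per class when the two classes have unequal, possibly time-dependent weights. First, we consider the order parameter equations for two high-dimensional Gaussian clusters of equal variance. For every non-zero class bias below an explicit threshold and all sufficiently small learning rates, they have a locally stable fixed point in which the prototypes almost coincide and classify worse than the majority rule. Above the threshold, again at small learning rates, such a fixed point is absent without weight decay and is created by weak weight decay. The trap survives sufficiently slow drift within either range.

Second, for every non-zero bias and every smooth vector field pointing into a ball, we construct smooth class densities for which the mean dynamics of LVQ1 approximates this field on an attracting invariant manifold. A single switch away from balanced classes can thus turn a stable classifier into a chaotic one. For such data LVQ1 has no cost function, and with small decreasing learning rates it can fail to converge with probability close to one.

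**Keywords:** LVQ, concept drift, class imbalance, weight decay, convergence

## 1 Introduction

Classifiers trained from data streams have to cope with *concept drift*. One of its simplest forms is a change of the class frequencies while the classes themselves stay the same. One would like an on-line learner to settle on a useful classifier after such a change, and to follow it if the change is slow. Mechanisms of *forgetting*, such as weight decay, are meant to support this.

Learning Vector Quantization (LVQ) is a natural candidate for the task. Kohonen's basic rule LVQ1 [1] is incremental and easy to interpret, and it performs well in the statistical physics model of two Gaussian clusters [2]. Biehl, Abadi, Göpfert and Hammer [3] extended this model to time-dependent class bias. By numerical integration and simulation they found that LVQ1 follows the bias and that weight decay does not help, although it does help when the cluster centres diffuse [4]. See also [5].

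Much less is known in general. Baras and LaVigna [6] identified LVQ1 as a stochastic approximation scheme and proved local convergence to stable equilibria of its mean dynamics. Sensitivity to initialization is well documented [7]. The rule has no evident cost function [5], but this leaves open whether a hidden one exists.

Here we ask what class bias can do to the smallest LVQ1 system, with one prototype per class. We prove two results.

- **Collapse (Theorem 1).** For equal cluster variances and small learning rates, the equations of [2,3] have a stable fixed point that is worse than always predicting the majority class. An explicit critical bias separates two regimes. Below it, this state exists without weight decay. Above it, weight decay is needed, and a small amount suffices.
- **Arbitrary dynamics (Theorem 2).** For every non-zero bias there are smooth class densities for which the mean dynamics approximates any prescribed dissipative flow. This regime can be entered from a stable classifier by one sudden change of the class weights. In particular, LVQ1 can be chaotic, and it has no cost function in general.

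Both effects arise because class bias turns the pair of prototypes into an oscillator. Neither occurs for balanced classes. To our knowledge, neither has been established before.

The strategy of proving complexity by realizing vector fields on invariant manifolds is due to Poláčik [8] and Vakulenko [9], among others. Related universality results exist for potential wells [10] and for learning in games [11]. Seung [12] analysed gradient descent-ascent as a mechanical system with friction, a view close to the one taken here.

## 2 Models and Methods

We recall the algorithm, rewrite its dynamics in a form that isolates the class bias, and describe the balanced case for comparison.

### 2.1 Learning Vector Quantization

Two prototypes $w_S\in\mathbb R^N$, $S=\pm1$, represent the classes. The cell $V_S$ consists of the inputs that are closer to $w_S$ in Euclidean distance, and these receive the label $S$. For an example $\xi$ with label $\sigma$, LVQ1 with learning rate $\eta$ and weight decay $\gamma\ge0$ performs the update

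$$
w_S\leftarrow\Big(1-\frac\gamma N\Big)w_S+\frac\eta N\,f_S\,(\xi-w_S),\qquad f_S=S\sigma\,\mathbf 1\{\xi\in V_S\}. \tag{1}
$$

Examples are independent. Class $\sigma$ has weight $p_\sigma$ and density $P_\sigma$. All densities below are Gaussian, or smooth with compact support. The class-wise errors are $\epsilon^\pm$, the generalization error is $\epsilon_g=p_+\epsilon^++p_-\epsilon^-$, and the error on balanced reference data is $\epsilon_{ref}=(\epsilon^++\epsilon^-)/2$.

### 2.2 The dynamics of LVQ

**Mean dynamics.** Define the signed density, the *class bias* and the signed first moment by

$$
F=p_+P_+-p_-P_-,\qquad b=\int F=p_+-p_-,\qquad m=\int\xi F .
$$

After $\alpha N$ examples we set $t=\eta\alpha$, and we write $\delta=\gamma/\eta$. Averaging (1) gives

$$
\dot w_S=S\int_{V_S}(\xi-w_S)F(\xi)\,d\xi-\delta w_S, \tag{2}
$$

which describes the algorithm for fixed $N$ and small learning rates [6]. Put

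$$
u=w_+-w_-,\quad c=\tfrac12(w_++w_-),\quad r=|u|,\quad n=u/r,\quad \vartheta=u\cdot c,\quad\theta=\vartheta/r,
$$

and define

$$
J(u,\vartheta)=\frac12\int|u\cdot\xi-\vartheta|\,F(\xi)\,d\xi,\qquad \beta=-\partial_\vartheta J=\frac12-\epsilon_g . \tag{3}
$$

The function $J$ is homogeneous of degree one and smooth for $u\ne0$. We write $\nabla J$ for its gradient in $u$ at fixed $\vartheta$. Since $\mathbf 1_{V_S}=\frac12(1+S\operatorname{sign}(u\cdot\xi-\vartheta))$, Eq. (2) becomes

$$
\dot u=m-bc-(\beta+\delta)u,\qquad \dot c=\nabla J-\frac b4u-(\beta+\delta)c . \tag{4}
$$

For $b\neq0$, the variables $u$ and $c$ are coupled like position and momentum. The friction $\beta+\delta$ can have either sign.

**Gaussian clusters in high dimensions.** In the model of [2,3], $P_\sigma$ is an isotropic Gaussian with mean $\lambda B_\sigma$, where $\lambda>0$ and $B_\pm$ are orthonormal. We take a common variance $v$. For $N\to\infty$, the order parameters $R_{S\sigma}=w_S\cdot B_\sigma$ and $Q_{ST}=w_S\cdot w_T$ obey the closed system [2,3]

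$$
\begin{aligned}
\dot R_{S\sigma}&=\langle f_S(\xi-w_S)\cdot B_\sigma\rangle-\delta R_{S\sigma},\\
\dot Q_{ST}&=\langle f_S(\xi-w_S)\cdot w_T+f_T(\xi-w_T)\cdot w_S\rangle-2\delta Q_{ST}+\eta v\langle f_Sf_T\rangle .
\end{aligned} \tag{5}
$$

This is the evolution induced by (2), together with one additional term, the last one. We consider only order parameters that are realized by two distinct vectors.

### 2.3 LVQ dynamics under concept drift

As in [3], the densities $P_\pm$ are fixed and the weights $p_\pm(\alpha)$ may depend on time. The error $\epsilon_g$ refers to the current weights. Always predicting the majority class gives the error $\min(p_+,p_-)$.

The balanced case serves as a reference. For $b=0$, Eq. (4) implies

$$
\dot n=\frac{m-(m\cdot n)n}{r},\qquad \dot\theta=J(n,\theta)-\delta\theta+\dot n\cdot c,\qquad \dot r=m\cdot n-(\beta+\delta)r. \tag{6}
$$

Consider a solution that stays in a compact subset of $\{u\ne0\}$. The first equation is a time-changed gradient flow on the sphere, so $n$ converges and $\dot n\to0$. The second is then an asymptotically autonomous scalar equation, and $\theta$ approaches the zero set of its limiting right-hand side. Hence the velocity of the decision boundary tends to zero.

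At a fixed point with $b=0$, use as coordinates $n,\theta,r$ and the components of $c$ orthogonal to the equilibrium direction. By (4) and (6), the linearization is triangular and

$$
\text{all its eigenvalues equal }-(\beta+\delta). \tag{7}
$$

Finally, for $b=0$ the first line of (5) forces $r\ge|m|/(\delta+\frac12)$ at every fixed point, so the prototypes stay apart.

## 3 Results and Discussion

We treat the Gaussian model first and general densities second. Auxiliary symbols are local to each subsection. A fixed point is called *stable* if all eigenvalues of its linearization have negative real part.

### 3.1 Constant and slowly varying class bias

Let $a=\lambda/\sqrt{2v}$, which is half the distance between the centres in units of $\sqrt v$, and set

$$
b_c=\frac{a}{\sqrt{1+a^2}} .
$$

**Theorem 1.** *Consider system (5) with constant bias $0<|b|<1$.*

*(a) Let $|b|<b_c$ and $\gamma=0$. For all sufficiently small $\eta$ there is a stable fixed point with $|w_+-w_-|$ of order $\sqrt\eta$. Its errors satisfy*

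$$
\min(p_+,p_-)<\lim_{\eta\to0}\epsilon_g<\tfrac12<\lim_{\eta\to0}\epsilon_{ref}.
$$

*(b) Let $|b|>b_c$ and $\gamma=0$. There is $r_0>0$ such that, for all sufficiently small $\eta>0$, no fixed point has $|w_+-w_-|<r_0$.*

*(c) Let $|b|>b_c$ and fix a sufficiently small ratio $\delta=\gamma/\eta>0$. For all sufficiently small $\eta$ there is a stable fixed point with $|w_+-w_-|$ of order $\sqrt\eta$ and $\lim_{\eta\to0}\epsilon_g=\frac12+O(\delta^3)$.*

We call these fixed points *collapsed states*. For the parameters $\lambda=1$, $v=0.4$ of [3], we have $b_c\approx0.745$, so every non-zero bias used there lies in the range of (a). For $p_+=0.8$, evaluating the formulas in step (IV) below gives the limits $\epsilon_g\approx0.45$ and $\epsilon_{ref}\approx0.64$.

**Corollary 1.** *Let $\mathcal I$ be a compact interval of biases in the range of (a), with $\gamma=0$, or in the range of (c), with $\delta>0$ sufficiently small. Let $\eta$ be sufficiently small. If $b(\alpha)\in\mathcal I$, the speed $\sup|db/d\alpha|$ is sufficiently small, and the solution of (5) starts sufficiently close to the collapsed state for $b(0)$, then*

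$$
\epsilon_g(\alpha)>\min\big(p_+(\alpha),p_-(\alpha)\big)\quad\text{for all }\alpha\ge0 .
$$

*Proof of Theorem 1.* By symmetry we may assume $b>0$.

**(I) Reduced variables.** Measure lengths in units of $\sqrt v$ and move the origin to $c_0=m/b$. This point lies on the line through the centres, beyond the majority centre. Choose an orthonormal basis $e_1,e_2$ of $\operatorname{span}(B_\pm)$ such that the centres are at $A_\sigma e_1$, where

$$
A_\pm=\frac ab\mp a>0,\qquad p_+A_+=p_-A_-=:K,\qquad A_+A_-=\frac{a^2(1-b^2)}{b^2}.
$$

Thus $A_+A_->1$ if and only if $b<b_c$. In (4), $m$ becomes zero and $\dot c$ acquires the term $-\delta c_0$.

Let $u_\perp,c_\perp$ be the components orthogonal to $e_1,e_2$, and put

$$
\rho=|u_\perp|,\qquad c_3=u_\perp\cdot c_\perp/\rho,\qquad L=\rho^2(|c_\perp|^2-c_3^2)\ge0 .
$$

From now on $u=(u_1,u_2,\rho)$ and $c=(c_1,c_2,c_3)$ are vectors in $\mathbb R^3$. For $\rho>0$, the seven variables $(u,c,L)$ are smooth coordinates for the order parameters.

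The last term of (5) adds $\eta$, $\eta/4$ and $\eta\Pi/2$ to the derivatives of $|u_\perp|^2$, $|c_\perp|^2$ and $u_\perp\cdot c_\perp$, respectively. Here $\Pi=\langle f_+^2-f_-^2\rangle\in(-1,1)$. In particular, no fixed point has $\rho=0$. By isotropy, the orthogonal part of $\nabla J$ is parallel to $u_\perp$. Therefore (5) is equivalent to

$$
\begin{aligned}
\dot u&=-bc-(\beta+\delta)u+\frac{\eta}{2\rho}e_3,\\
\dot c&=\nabla J-\delta c_0-\frac b4u-(\beta+\delta)c+\Big(-\frac{bL}{\rho^3}+\frac{\eta\Pi}{2\rho}-\frac{\eta c_3}{2\rho^2}\Big)e_3,\\
\dot L&=-4(\beta+\delta)L+\eta\Big(\frac L{\rho^2}+c_3^2+\frac{\rho^2}4-\Pi\rho c_3\Big).
\end{aligned} \tag{8}
$$

With $\Phi$ the standard normal distribution function,

$$
J=\frac r2\sum_\sigma\sigma p_\sigma\,\psi(kA_\sigma-\theta),\qquad k=\frac{u_1}r,\qquad \psi(z)=z(2\Phi(z)-1)+2\Phi'(z).
$$

Write $J_0,\beta_0$ for the values of $J,\beta$ at $\vartheta=0$, and set

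$$
x=k^2,\qquad I_j=\int_{A_+}^{A_-}A^j\,\Phi'(kA)\,dA .
$$

Using $p_\sigma=K/A_\sigma$ and $\frac{d}{dA}[\psi(kA)/A]=-2\Phi'(kA)/A^2$, we obtain

$$
J_0=KrI_{-2},\qquad \partial_1J_0=Kk\big(I_{-2}-(1-x)I_0\big),\qquad \frac{d\beta_0}{dk}=Kk^2I_1,\qquad \beta_0|_{k=0}=0. \tag{9}
$$

Since $dI_j/dx=-I_{j+2}/2$, the Cauchy–Schwarz inequality shows that $I_0/I_{-2}$ decreases in $x$. Its value at $x=0$ is $A_+A_-$.

**(II) Small learning rates.** Put $\eta=\varepsilon^4$ and replace $u,c,L,t$ by $\varepsilon^2u,\ \varepsilon c,\ \varepsilon^6L,\ \varepsilon t$. Define

$$
\bar\beta=\beta_0+\delta,\qquad W(u,L)=J_0(u)-\delta c_0\cdot u+\frac{bL}{2\rho^2}.
$$

By homogeneity and $\partial_\vartheta\nabla J=-\nabla\beta$, system (8) becomes

$$
\begin{aligned}
\dot u&=-bc+\varepsilon\Big(-\bar\beta u+\frac{e_3}{2\rho}\Big)+O(\varepsilon^2),\\
\dot c&=\nabla W-\varepsilon\Big(\bar\beta c+(u\cdot c)\nabla\beta_0+\frac{c_3e_3}{2\rho^2}\Big)+O(\varepsilon^2),\\
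\dot L&=\varepsilon\big(L(\rho^{-2}-4\bar\beta)+c_3^2\big)+O(\varepsilon^2).
\end{aligned} \tag{10}
$$

For $\rho>0$ the right-hand sides are smooth in all variables, including $\varepsilon$.

Call a direction $n$ with $n_3>0$ *admissible* if, along its ray, the first two components of $\nabla J_0-\delta c_0$ vanish, $\partial_3J_0>0$ and $\bar\beta>0$. Choose $u$ on this ray with $4\bar\beta\rho^2=1$, and set $c=0$ and $L=\rho^3\partial_3J_0/b$. The leading terms in all three lines of (10) then vanish. The Hessian of $W$ in $u$ at this point satisfies

$$
H=\nabla^2J_0+\Lambda e_3e_3^T,\qquad \Lambda=3\,\partial_3J_0/\rho,\qquad Hu=\Lambda\rho\,e_3 . \tag{11}
$$

**(III) A stability criterion.** Suppose that $H$ is positive definite with simple eigenvalues. Denote the variations of $u,c,\log L$ by $\tilde u,\tilde c,\ell$, and put $z=\tilde u-\ell u/3$. By (11), the displayed terms of (10) have the linearization

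$$
\begin{aligned}
\dot z&=-b\tilde c+\varepsilon\big(D-\tfrac13us^T\big)\big(z+\tfrac13\ell u\big),\\
\dot{\tilde c}&=Hz+\varepsilon D^T\tilde c,\\
\dot\ell&=\varepsilon\,s\cdot\big(z+\tfrac13\ell u\big),
\end{aligned} \tag{12}
$$

where

$$
D=-\bar\beta\,\mathrm{Id}-u(\nabla\beta_0)^T-2\bar\beta e_3e_3^T,\qquad s=-\frac{8\bar\beta}\rho e_3-4\nabla\beta_0 .
$$

Since $u\cdot\nabla\beta_0=0$, we have $s\cdot u=-8\bar\beta\ne0$. After division of the last line of (10) by $\varepsilon$, the fixed point equations therefore have an invertible Jacobian at $\varepsilon=0$. The implicit function theorem yields a fixed point at distance $O(\varepsilon)$.

At every nearby point, the Jacobian of the zeroth-order part of (10) has the simple eigenvalues $0$ and $\pm i\sqrt{b\omega}$, where $\omega$ runs over the eigenvalues of the Hessian of $W$. Hence the displacement of the fixed point does not contribute to the real parts at order $\varepsilon$. These can be read off from the diagonal blocks of (12).

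The real eigenvalue is $-\frac83\bar\beta\varepsilon+O(\varepsilon^2)$. For a unit eigenvector $\varphi$ of $H$ with eigenvalue $\omega$, the real part of the corresponding pair is half the trace of its block,

$$
\varepsilon\big[\varphi\cdot D\varphi-\tfrac16(u\cdot\varphi)(s\cdot\varphi)\big]+O(\varepsilon^2).
$$

Eq. (11) gives $u\cdot\varphi=\Lambda\rho\varphi_3/\omega$, so the bracket equals $-\Gamma(\varphi)$ with

$$
\Gamma(\varphi)=\bar\beta\Big(1+2\varphi_3^2-\frac43\,\frac{\Lambda\varphi_3^2}{\omega}\Big)+\frac13(u\cdot\varphi)(\nabla\beta_0\cdot\varphi). \tag{13}
$$

If $\Gamma>0$ for all three eigenvectors, the fixed point is stable for small $\eta$. In the original variables, $r$ is of order $\sqrt\eta$ and $\theta\to0$, so $\epsilon_g\to\frac12-\beta_0$.

**(IV) Moderate bias: existence.** Let $\delta=0$ and $A_+A_->1$. By step (I) there is a unique $x\in(0,1)$ with

$$
I_{-2}=(1-x)I_0. \tag{14}
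$$

Take $k=\sqrt x$ and $n=(k,0,\sqrt{1-x})$. Then $\partial_1J_0=\partial_2J_0=0$, Euler's identity gives $\partial_3J_0=J_0/\rho>0$, and $\beta_0>0$ by (9). Thus $n$ is admissible. The limiting errors are

$$
\epsilon_g=\tfrac12-\beta_0=p_+-p_+\Phi(kA_+)+p_-\Phi(kA_-),\qquad \epsilon_{ref}=\tfrac12+\tfrac12\big(\Phi(kA_-)-\Phi(kA_+)\big).
$$

Since $\beta_0>0$ and $A_+<A_-$, they satisfy the inequalities in (a). As $I_1$ decreases in $k$, Eq. (9) also gives

$$
0<k\,\frac{d\beta_0}{dk}\le3\beta_0 . \tag{15}
$$

**(V) Moderate bias: stability.** For $\delta=0$, reflection of $e_2$ is a symmetry of (8). The pair $(u_2,c_2)$ therefore splits off in the linearization, and step (III) needs simple eigenvalues only within each block. For $\varphi=e_2$ we have $\omega=\partial_3J_0/\rho>0$ and $\Gamma=\beta_0>0$.

In the $(e_1,e_3)$-plane let $\tau=(\sqrt{1-x},-k)$, the unit vector orthogonal to $n$. By homogeneity, $\nabla^2J_0$ is a multiple of $\tau\tau^T$ there. Put $\mathcal V=I_2I_{-2}/I_0^2-1\ge0$. Differentiating (9) and using (14) gives $\partial_1^2J_0=J_0\,x(1-x)(2+\mathcal V)/\rho^2$. Hence

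$$
H=\Lambda(\kappa\,\tau\tau^T+e_3e_3^T),\qquad \kappa=\tfrac13x(2+\mathcal V)>0 .
$$

We claim that

$$
\kappa\le\tfrac13(1+x). \tag{16}
$$

Let $w(A)=\Phi'(kA)$ and $M=I_0/w(A_+)$. We use three inequalities.

- Integration by parts gives $x(I_2-A_+I_1)=-\int(A-A_+)w'\,dA\le I_0$.
- By log-concavity, $w(A)^{-1}\int_A^{A_-}w$ decreases in $A$, so $\int_A^{A_-}w\le Mw(A)$. Integrating over $A$ gives $I_1\le(A_++M)I_0$.
- Since $w\le w(A_+)$ and $A^{-2}$ decreases, $I_{-2}\le w(A_+)\int_{A_+}^{A_++M}A^{-2}dA=I_0/(A_+(A_++M))$.

The last two give $A_+I_1I_{-2}\le I_0^2$. Together with the first, this yields $x\mathcal V\le I_{-2}/I_0=1-x$, which is (16).

The two eigenvalues of $H$ in this plane are positive and distinct:

$$
\omega_\pm=\tfrac12\Lambda(1+\kappa\pm\Delta),\qquad \Delta=\sqrt{(1-\kappa)^2+4\kappa x}\ \ge\ 1-\kappa\ \ge\ \tfrac13(2-x).
$$

In particular $\Lambda\le\omega_+\le\frac53\Lambda$. Let $\varphi$ belong to $\omega_+$, so that $H=\omega_-\mathrm{Id}+\Lambda\Delta\,\varphi\varphi^T$. Comparing off-diagonal entries in the bases $(n,\tau)$ and $(e_1,e_3)$, we find

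$$
(n\cdot\varphi)(\tau\cdot\varphi)=-\frac{k\sqrt{1-x}}\Delta,\qquad \varphi_1\varphi_3=\kappa\,(n\cdot\varphi)(\tau\cdot\varphi).
$$

Thus $|\varphi_1\varphi_3|\le\kappa/2\le\frac13$. Also $\varphi_3^2>\varphi_1^2$, because $H_{33}>H_{11}$. It follows that $\varphi_3^2>\frac34$. Since $\nabla\beta_0=\frac{d\beta_0}{dk}\sqrt{1-x}\,\tau/r$, Eq. (15) gives

$$
0>(u\cdot\varphi)(\nabla\beta_0\cdot\varphi)=-k\frac{d\beta_0}{dk}\,\frac{1-x}\Delta\ge-\frac92\beta_0 .
$$

Consequently $\Gamma(\varphi)\ge\beta_0\big(1+\frac23\varphi_3^2-\frac32\big)>0$.

For the other eigenvector, the last term of (13) is positive, because the two such terms sum to $\frac13u\cdot\nabla\beta_0=0$. By (11), the two values of $\Lambda\varphi_3^2/\omega$ sum to $\Lambda\,e_3\cdot H^{-1}e_3=1$. The value for $\omega_+$ exceeds $\frac34\cdot\frac35=\frac9{20}$, so the value for $\omega_-$ is below $\frac{11}{20}$. Hence $\Gamma>\beta_0(1-\frac{11}{15})>0$ here as well. This proves (a).

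**(VI) Strong bias with weight decay.** Let $A_+A_-<1$. At $\delta=0$ the direction $n=e_3$ satisfies $\partial_1J_0=\partial_2J_0=0$ and $\partial_3J_0>0$. By (9) and (11),

$$
H=\frac{J_0}{\rho^2}\operatorname{diag}(1-A_+A_-,\ 1,\ 3),
$$

which has distinct positive eigenvalues. For small $\delta>0$, the implicit function theorem gives a direction $n=e_3+O(\delta)$ on which the first two components of $\nabla J_0-\delta c_0$ vanish. By (9), $\beta_0=O(\delta^3)$ and $r|\nabla\beta_0|=O(\delta^2)$ there. So $n$ is admissible, and the three values of $\Gamma/\delta$ tend to $1$, $1$ and $\frac53$ as $\delta\to0$. This proves (c).

**(VII) Strong bias without weight decay.** Let $A_+A_-<1$ and $\delta=0$. Suppose that (8) has a sequence of fixed points with $\eta\to0$ and $r\to0$. The first line of (8) gives $c_i=-\beta u_i/b$ for $i=1,2$, and $bc_3+\beta\rho=\eta/(2\rho)$. Insert the latter into $\rho\,\dot c_3=0$. Since $\nabla J$ is bounded, we get $bc_3^2+bL/\rho^2=O(r+\eta)$. Hence $c\to0$ and $\theta\to0$.

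The derivative

$$
\partial_1J=K\big(\Phi(kA_+-\theta)-\Phi(kA_--\theta)\big)+k\sum_\sigma\sigma p_\sigma\Phi'(kA_\sigma-\theta)
$$

equals $k$ times a continuous function of $(k,\theta)$. By (9), this function is positive on $[-1,1]\times\{0\}$. On the other hand, $\dot c_1=0$ gives $|\partial_1J|=O(r|k|)$. Therefore $k=0$ eventually, and then $\beta=b(\frac12-\Phi(\theta))$.

The bracket in the last line of (8) is positive, so $\beta>0$. Hence $\theta<0$ and $\beta\le b|\theta|$. But $u\cdot\dot u=0$ now reads

$$
br|\theta|=\beta r^2-\eta/2<b|\theta|r^2,
$$

which is impossible for $r<1$. This proves (b). ∎

*Proof of Corollary 1.* The constructions above are smooth in $b$ and uniform on $\mathcal I$. They give a smooth branch of stable fixed points on which $\epsilon_g-\min(p_+,p_-)$ has a positive lower bound. For such a branch over a compact parameter interval, solutions remain within any prescribed distance of it, provided they start close enough and the parameter moves slowly enough [13, Sec. 9.6]. ∎

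In the collapsed state, the pair of prototypes is bound to the point $c_0$. The randomness of the examples drives the two apart, and friction holds them together. Step (II) expresses this balance as $\rho^2\approx\eta/(4(\beta+\delta))$. For moderate bias, the small advantage $\beta$ over guessing supplies the friction. For strong bias, weight decay supplies it.

### 3.2 Sudden change of the class bias

We now allow general densities and study the mean dynamics (2) with $\delta=0$. Let $\mathbb B$ be the closed unit ball in $\mathbb R^d$.

**Theorem 2.** *Let $p\in(0,1)$ with $p\ne\frac12$. Let $X$ be a smooth vector field on $\mathbb R^d$ that points strictly inward on $\partial\mathbb B$, and let $y^\circ\in\mathbb B$ and $\zeta>0$. For $N=d+2$ there are smooth, compactly supported class densities $P_\pm$ with the following properties.*

*(a) For $p_+=p$, the flow (2) has a local cross-section whose return map has an attracting, forward invariant $C^1$ disc $\mathcal D$ parametrized by $\mathbb B$. On $\mathcal D$ the return map is a map $g:\mathbb B\to\mathbb B$ with*

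$$
\Big\|\frac{g-\mathrm{id}}h-X\Big\|_{C^1(\mathbb B)}<\zeta\qquad\text{for some }h\in(0,\zeta).
$$

*(b) For $p_+=\frac12$, the point $w^\circ\in\mathcal D$ with coordinate $y^\circ$ is a stable fixed point of (2).*

Thus the system rests at $w^\circ$ while the classes are balanced. After the switch to $p_+=p$ it oscillates, and each oscillation performs one approximate Euler step of $\dot y=X(y)$, starting from $y^\circ$.

**Corollary 2.** *For every $p\in(0,1)\setminus\{\frac12\}$ there are a dimension $N$, smooth compactly supported densities, and a stable fixed point $w^\circ$ of the balanced flow such that the following holds for $p_+=p$.*

*(a) The solution of (2) starting at $w^\circ$ approaches a compact attractor without fixed points, on which every orbit has a positive Lyapunov exponent. This remains true under sufficiently small weight decay.*

*(b) No continuous function of the prototypes decreases strictly along all non-constant solutions of (2).*

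*(c) Run algorithm (1) from $w^\circ$ with $\gamma=0$ and deterministic learning rates $\eta_\mu>0$ satisfying $\sum\eta_\mu=\infty$. The probability that the prototypes stay bounded and do not converge tends to one as $\sum\eta_\mu^2\to0$.*

*Proof of Theorem 2.* By exchanging the class names we may assume $b=2p-1>0$. We first construct the signed density in the form $F=b\tilde F$, with $\int\tilde F=1$ and $\int\xi\tilde F=0$. After rescaling time, (4) holds for $\tilde F$ with $b=1$ and $m=0$. The class densities are chosen in the last step.

**(I) A limit cycle in one dimension.** Let $N=1$, $u=r>0$ and $c=\theta$. For a centred probability density $F_0$, put $j(\theta)=\frac12\int|x-\theta|F_0(x)\,dx$, so that $j''=F_0$ and $\beta=-j'$. Eq. (4) reads

$$
\dot r=-\theta-\beta r,\qquad \dot\theta=j-r/4 . \tag{17}
$$

Eliminating $r$ gives the Liénard equation

$$
\ddot\theta-2j'\dot\theta+jj'-\theta/4=0 .
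$$

For small $\nu$, choose a smooth, compactly supported $F_0$ such that

$$
j(\theta)=\tfrac12+\nu\theta+\tfrac12\theta^2+\tfrac16\theta^3\qquad\text{for }|\theta|\le\tfrac14 .
$$

To do so, take $F_0=1+x$ on $[-\frac14,\frac14]$, which uses mass $\frac12$, and cut it off just outside. Add one bump on each side. Their masses fix the normalization and $j'(0)$. Their positions, near $\pm2$, fix the mean and $j(0)$.

We use the Hopf bifurcation theorem [14] in the following form. Suppose a smooth family of equations has the expansion

$$
\ddot s+(a_0+a_1s+a_2s^2+\dots)\dot s+k_1s+k_2s^2+\dots=0
$$

about its equilibrium. Suppose that $a_0$ crosses zero transversally, and that $k_1>0$ and $a_2k_1-a_1k_2>0$ at the crossing. Then for small $a_0<0$ there is a small, hyperbolic, attracting cycle.

In our case the equilibrium is $\theta=-2\nu+O(\nu^2)$, and $a_0=2\nu+O(\nu^2)$. At $\nu=0$ we have $a_1=-2$, $a_2=-1$ and $k_1=k_2=\frac14$, so $a_2k_1-a_1k_2=\frac14$. Hence (17) has a hyperbolic attracting cycle $(r(t),\theta(t))$ near $(2,0)$ for small $\nu<0$. We fix $\nu$ so small that on the cycle

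$$
r>\tfrac32,\qquad |\dot w_\pm|<\tfrac1{10},\qquad \int_\theta^\infty F_0>\tfrac13. \tag{18}
$$

The divergence of (17) is $-2\beta$. The non-trivial multiplier of the cycle is therefore $\chi=\exp(-2\oint\beta\,dt)\in(0,1)$.

**(II) Distant data act as a potential.** Write $\xi=(x,z)\in\mathbb R\times\mathbb R^{d+1}$. For finitely many $H_i\in C_c^\infty(\mathbb R)$ and $z_i\in\mathbb R^{d+1}$, consider the signed measure that has density $F_0(x)$ on the line $z=0$ and additional densities $\varepsilon^2H_i''(x)$ on the lines $z=z_i/\varepsilon$. It has mass one and first moment zero.

Let $r$ and $\theta$ now denote first components, writing $u=(r,\varepsilon Y)$ and $c=(\theta,\varepsilon C)$. Then $\vartheta=r\theta+\varepsilon^2Y\cdot C$. Since $\frac12\int|x-s|H_i''(x)\,dx=H_i(s)$,

$$
J=r\,j(\vartheta/r)+\varepsilon^2r\,\Psi(Y/r,\vartheta/r),\qquad \Psi(y,\theta)=\sum_iH_i(\theta-y\cdot z_i).
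$$

As $\varepsilon\to0$, the vector field (4) converges in $C^1$, on compact subsets of $\{r>0\}$, to the system consisting of (17) and

$$
\dot Y=-C-\beta Y,\qquad \dot C=\nabla_y\Psi(Y/r,\theta)-Y/4-\beta C .
$$

In the variables $y=Y/r$ and $q=\theta Y-rC$, direct substitution gives

$$
\dot y=q/r^2,\qquad \dot q=-2\beta q-r\nabla_yW(y,\theta),\qquad W=\Psi-\tfrac12(j+\beta\theta)|y|^2. \tag{19}
$$

The powers $(\theta-y\cdot z)^k$, with $z$ arbitrary, span the homogeneous polynomials of degree $k$ in $(y,\theta)$. So $\Psi$ can equal any polynomial on a given compact set, and $W$ can approximate any smooth function there in $C^2$. Finally, convolve the measure in $z$ with a narrow symmetric bump. This yields a smooth, compactly supported $\tilde F$ and changes $J$ arbitrarily little in $C^2$ on compact subsets of $\{r>0\}$.

We conclude that *for every smooth $W$, the system (17), (19) is a $C^1$ limit of LVQ1 flows on compact subsets of $\{r>0\}$.*

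**(III) Time-dependent potentials.** The potential depends on the phase of the cycle only through $\theta$, which takes its values more than once. We use one coordinate to distinguish the passages. Write $y=(y_0,y')$ and $q=(q_0,q')$ with $y',q'\in\mathbb R^d$.

The cycle is an embedded closed curve in the plane. Hence there is a smooth function $W_0(y_0,\theta)$ with

$$
\partial_{y_0}W_0\big(r(t),\theta(t)\big)=-\frac1r\Big(\frac d{dt}(r^2\dot r)+2\beta r^2\dot r\Big).
$$

For $W=W_0$, the function $y_0=r(t)$ solves (19) along the cycle.

Choose a short closed time interval $I$ on which $\dot\theta\ne0$, so that $t=t(\theta)$ there. Let $U(y,t)$ be smooth, with support in $t$ inside the interior of $I$. Multiply $U(y,t(\theta))$ by a cutoff in $(y_0,\theta)$ that equals one near the arc $\{(r(t),\theta(t)):t\in I\}$ and vanishes near the other passages through the same values of $\theta$. Add the result to $W$. Near the curve $(y_0,\theta)=(r(t),\theta(t))$, the added term equals $U$ during $I$ and vanishes at all other times. We can therefore add *any* time-dependent potential supported in $I$.

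We first use this to make the solution $y_0=r(t)$ attracting. Let $M(t_0)$ be the monodromy matrix of the linearized $(y_0,q_0)$-equation, based at time $t_0$. Its determinant is $\chi$. Adding $U=\frac12k(t)(y_0-r(t))^2$ preserves the solution. There are two cases.

- Suppose $M_{12}(t_0)\neq0$ for some interior point $t_0$ of $I$. If $k(t)$ approximates a multiple of a Dirac mass at $t_0$, the monodromy is multiplied approximately by $\begin{pmatrix}1&0\\ s&1\end{pmatrix}$, with $s$ at our disposal. This changes the trace by $sM_{12}(t_0)$, so we can make the trace nearly zero.
- Otherwise $M_{12}\equiv0$ on $I$, and we take $k=0$. Then $0=\dot M_{12}=(M_{22}-M_{11})/r^2$, so $M$ is triangular with equal diagonal entries.

In both cases the two multipliers have modulus $\sqrt\chi<1$.

**(IV) Prescribing the return map.** Let $G(y',t)$ be smooth and supported in $t$ inside $I$. Following the classical Hamilton–Jacobi construction, add the potential

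$$
U=-\frac1r\Big(\partial_tG+\frac{|\nabla G|^2}{2r^2}+2\beta G\Big),
$$

with $r$ and $\beta$ evaluated on the cycle at time $t$. Along the cycle, (19) gives

$$
\frac d{dt}(q'-\nabla G)=-\Big(2\beta+\frac{\nabla^2G}{r^2}\Big)(q'-\nabla G). \tag{20}
$$

So the graph $q'=\nabla G$ is invariant. On it, $\dot y'=\nabla G/r^2$ is an arbitrary time-dependent gradient flow. Its map over one period can therefore be any finite composition $g_h$ of flow maps of complete gradient fields. By (20), the linearized map normal to the graph is $\chi\,(Dg_h)^{-T}$.

Modify $X$ outside $\mathbb B$ so that it points strictly outward on the sphere of radius 2. Choose $A_i\in C_c^\infty(\mathbb R^d)$ with $\partial_iA_i=X_i$ on the ball of radius 3. Let $D_i$ multiply the $i$-th coordinate by $1/\sqrt2$. Both $D_i$ and $D_i^{-1}$ are flow maps of linear gradient fields.

Apply $D_i$, then the time-$h$ flow of $\nabla(A_i\circ D_i^{-1})$, then $D_i^{-1}$. The result is the time-$h$ flow of

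$$
D_i^{-2}\nabla A_i=\nabla A_i+(\partial_iA_i)\,e_i .
$$

Follow it by the time-$h$ flow of $-\nabla A_i$, and compose these maps over $i=1,\dots,d$. On the ball of radius 3 we obtain

$$
g_h=\mathrm{id}+hX+O(h^2)\quad\text{in }C^1. \tag{21}
$$

**(V) Persistence.** Take the section $\theta=\theta(t_1)$, where $t_1\notin I$ and $\dot\theta(t_1)\ne0$. In it, consider the disc on which $r,y_0,q_0$ have their periodic values, $q'=0$ and $|y'|\le2$. The return map of (17), (19) acts on this disc as $g_h$. For small $h$ the disc is overflowing, that is, it lies in the interior of its image.

The derivative normal to the disc is block triangular. Its diagonal blocks are $\chi$, the fixed monodromy matrix from (III), and $\chi(Dg_h)^{-T}$. The normal directions thus contract at an exponential rate bounded away from zero, whereas tangent vectors change by factors $1+O(h)$ per return. Fix $h<\zeta$ so small that the normal contraction dominates, $g_h$ maps $\mathbb B$ into its interior, and the error in (21) is below $\zeta h/2$.

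We apply the persistence theorem for invariant manifolds [15,16]: a compact overflowing invariant manifold, whose normal directions contract exponentially and faster than all tangent directions, persists under $C^1$-small perturbations of the map. The perturbed manifold is $C^1$-close to the original one and attracts all orbits that remain near it.

Now choose $\Psi$, then $\varepsilon$, then the smoothing in (II), so that the LVQ1 return map is sufficiently $C^1$-close to that of the limit system. Let $\mathcal D$ be the part of the perturbed manifold over $\mathbb B$. The induced map $g$ still sends $\mathbb B$ into its interior, so $\mathcal D$ attracts a neighbourhood of itself. It also satisfies the estimate in (a).

**(VI) The class densities.** Let $V_\pm$ be the cells of $w^\circ$. The negative part of $\tilde F$ comes only from the terms $\varepsilon^2H_i''$. Hence there is a smooth, compactly supported $P_0\ge0$, with mass $O(\varepsilon^2)$ and first absolute moment $O(\varepsilon)$, such that $b\tilde F+(1-p)P_0\ge0$. Set

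$$
P_-=P_0+a_+\phi_++a_-\phi_-,\qquad P_+=\frac{b\tilde F+(1-p)P_-}{p},
$$

where $a_+=\frac14$, $a_-=\frac34-\int P_0$, and $\phi_S$ is a narrow smooth probability density with mean $\xi_S$ determined by

$$
a_S(\xi_S-w_S^\circ)=\int_{V_S}(\xi-w_S^\circ)(\tilde F-P_0)\,d\xi . \tag{22}
$$

Both $P_\pm$ are probability densities, and $pP_+-(1-p)P_-=b\tilde F$. This completes (a).

By (2) and (18), the right-hand side of (22) has norm at most $\frac1{10}+o(1)$ as the approximations in (II) are refined. So we may assume $|\xi_S-w_S^\circ|<\frac12<\frac r2$, and we take $\phi_S$ supported inside $V_S$.

For balanced weights the signed density is

$$
\tfrac12(P_+-P_-)=\frac b{2p}(\tilde F-P_-).
$$

Eq. (22) says precisely that $w^\circ$ is a fixed point for this density. By (18), its friction is

$$
\beta=\frac b{2p}\int_{V_+}(\tilde F-P_-)\ge\frac b{2p}\Big(\frac13-\frac14-o(1)\Big)>0 .
$$

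By (7) the fixed point is stable, which proves (b). ∎

*Proof of Corollary 2.* (a) Let $X$ have a hyperbolic attractor with a non-trivial unstable bundle inside $\mathbb B$. For example, embed the suspension of a hyperbolic torus automorphism in $\mathbb R^7$ as a strongly attracting invariant manifold. Take $y^\circ$ on it.

For a suitable $T$, the time-$T$ map of $X$ sends a compact neighbourhood of the attractor into its interior and has a strictly invariant, uniformly expanded cone field there. Both properties are open in $C^1$. For small $\zeta$, the Euler approximation $g^{\lfloor T/h\rfloor}$ is $C^1$-close to that map and inherits them. The return times are bounded, so every orbit on the resulting attractor of (2) has a positive Lyapunov exponent. There is no fixed point on the attractor, because $(r,\theta)$ stays close to the cycle. Small weight decay is a further $C^1$-small perturbation.

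(b) Such a function would attain its minimum over the attractor at some point, and would then decrease along the orbit of that point.

(c) We use the standard ODE argument of stochastic approximation [17]. Choose compact neighbourhoods $\mathcal N'\subset\mathcal N$ of the orbits through $\mathcal D$, containing no fixed point and no point with $u=0$. Choose them so that solutions starting in $\mathcal N'$ stay in the interior of $\mathcal N$ and, after a fixed time $T$, lie in a compact subset of the interior of $\mathcal N'$.

Each update is an Euler step of (2) plus a martingale increment. Up to the exit from $\mathcal N$, these increments are $O(\eta_\mu)$. The stopped martingale therefore converges almost surely, and by Doob's inequality its supremum tends to zero in probability as $\sum\eta_\mu^2\to0$.

When this supremum and $\sup\eta_\mu$ are small, Gronwall's inequality shows that the iterates follow (2) closely on every time window of length at most $2T$. By induction over windows, they never leave $\mathcal N$. If they converged, the sum of the Euler increments would converge as well. Since $\sum\eta_\mu=\infty$, the limit would be a fixed point in $\mathcal N$, which is impossible. ∎

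## 4 Summary and Outlook

Class bias changes the nature of the LVQ1 dynamics, already with one prototype per class. For balanced classes, the decision boundary of a bounded solution with separated prototypes comes to rest. For unbalanced classes, the prototypes form an oscillator whose friction is the accuracy above chance plus the weight decay.

For Gaussian clusters of equal variance and small learning rates, this oscillator can be caught in a stable state that is worse than the majority rule, and slow drift does not release it. Above the critical bias $b_c$, that state exists only with weight decay. Thus weight decay, found ineffective in [3], can also be harmful. For general densities, every non-zero bias permits chaotic dynamics. A convergence theorem for unbalanced LVQ1 must therefore restrict the data or the initial state.

The results have limits. Theorem 1 concerns local stability in the order parameter equations. It does not say that the initialization of [3] leads to collapse, and it does not conflict with the simulations reported there for $\eta=1$. The boundary case $|b|=b_c$ is not covered. In Theorem 2 the densities are constructed for the purpose, and the prescribed motion consists of small tilts of the decision boundary.

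It remains to determine the basins of the collapsed states and the largest learning rate at which they survive. Additive noise, proposed in [3] as another mechanism of forgetting, would enter (8) in much the same way as the learning rate. We expect it to counteract collapse, but have not proved this.
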